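# A Randomized Linesearch Algorithm for Split Generalized Equilibrium Problems and Two Families of Strict Pseudo-Contractions, with Optimal Evaluation Count for Large Families

Claude

*Autonomous unpublished manuscript*

**Abstract :** We consider a solvable split generalized equilibrium problem in Hilbert spaces, coupled with two finite families of strict pseudo-contractions. The first bifunction is pseudomonotone and strong–weak continuous, and the second is monotone. We give a randomized linesearch algorithm that converges strongly, for every outcome of its random draws, to the solution nearest the starting point.

Let $n$ be the number of mappings, and let $\Theta\ge1$ be the ratio of a known bound on the scaled initial distance to the tolerance $\varepsilon$. For each fixed $\gamma>3/5$, the algorithm brings the residuals of all the mappings below $\varepsilon$ with an expected $O(n\Theta^{2/3}+n^{\gamma}\Theta^2)$ evaluations of mappings. Projections and linesearch steps are not counted. The usual analysis gives $O(n\Theta^2)$. If $\Theta\ge 6$ and $n\ge\Theta^{\nu}$ with a fixed $\nu>10/3$, we prove that the optimal order is exactly $n\Theta^{2/3}$, and that every deterministic method needs order $n\Theta$ in the worst case.

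**Keywords :** split generalized equilibrium problem; strict pseudo-contraction; linesearch rule; strong convergence; oracle complexity.

**2020 Mathematics Subject Classification :** 47H09; 47J25; 65K15; 68Q25.

## 1 Introduction

Let $C$ and $Q$ be nonempty closed convex subsets of real Hilbert spaces $\mathcal H_1$ and $\mathcal H_2$, and let $A:\mathcal H_1\to\mathcal H_2$ be bounded and linear. The split feasibility problem of Censor and Elfving [1] asks for $x\in C$ with $Ax\in Q$. Moudafi [2] replaced the two sets by solution sets of equilibrium problems, and Kazmi and Rizvi [3] allowed sums of bifunctions. For $f:C\times C\to\mathbb R$ and $g,h:Q\times Q\to\mathbb R$, put

$$\mathrm{EP}(C,f)=\{x\in C: f(x,y)\ge0\ \ \forall y\in C\},\qquad \mathrm{GEP}(Q,g,h)=\mathrm{EP}(Q,g+h).$$

A mapping $S:C\to C$ is an *$L$-strict pseudo-contraction* [4], where $0\le L<1$, if

$$\|Sx-Sy\|^2\le\|x-y\|^2+L\|(I-S)x-(I-S)y\|^2\qquad\forall x,y\in C.$$

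Given such mappings $S_1,\dots,S_p$ on $C$ and $T_1,\dots,T_{p'}$ on $Q$, we seek a point of

$$\Omega=\Big\{x\in \mathrm{EP}(C,f)\cap\bigcap_{i=1}^p\operatorname{Fix}S_i:\ Ax\in \mathrm{GEP}(Q,g,h)\cap\bigcap_{j=1}^{p'}\operatorname{Fix}T_j\Big\}.$$

Dinh et al. [5] treated one nonexpansive mapping in each space. Rattanaseeha, Wangkeeree and Wangkeeree [6] introduced the two families and stated weak and strong convergence theorems. Their algorithms evaluate every mapping at every iteration and come with no rate. Later work on related problems added Banach space settings, adaptive steps and inertia; see, for instance, [7–9].

When the families are large, the natural question is how many evaluations are needed to make *every* mapping's residual at most $\varepsilon$. Let $n=p+p'+1$, let $\sigma$ be a bound on $\max\{1,\|A\|\}\operatorname{dist}(x^0,\Omega)$, and let $\Theta=\sigma/\varepsilon$. Three kinds of results are available.

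- Repeatedly correcting the most violated constraint gives, by the usual Fejér-type inequality, $O(\Theta^2)$ passes through the families. This amounts to $O(n\Theta^2)$ evaluations.
- Halpern's iteration [10] and its variance-reduced versions [11] have faster rates, but for the residual of one mapping or of an average. Individual residuals can cancel in an average.
- Suppose all the mappings are metric projections. Then the residuals are convex functions, and the methods of Carmon et al. [12] and Asi et al. [13] for minimizing a maximum of convex functions apply. They give $O(n\Theta^{2/3}+\Theta^2)$ up to logarithmic factors. This argument does not cover nonexpansive mappings, whose residuals need not be convex.

In this paper we prove a strong convergence theorem for the full problem, under Assumptions I and II below and $\Omega\ne\emptyset$. The expected number of evaluations is

$$O\big(n\Theta^{2/3}+n^\gamma\Theta^2\big)\qquad\text{for any fixed }\gamma\in(3/5,1).$$

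The leading term has no logarithmic factor, and we show that it is optimal for large families and unattainable by deterministic methods. As far as we know, the bound is new even for common fixed points of nonexpansive mappings. We do not claim that the second term is optimal; for projections, that of [13] is smaller. We count only evaluations of the mappings and of the resolvent of $g+h$.

Several ingredients are borrowed. The shrinking projections and their Cauchy argument come from [14, 15], and the linesearch is of the type used in [16, 17]. Sampling with multiplicative reweighting is due to Clarkson [18], with a multiplier chosen as in [19]. The lower bounds adapt the constructions of [12] and [20]. Our main step is Lemma 3.2. It shows that an average of selected shrinking projection points, taken from $O(N)$ passes, has all its residuals of order $N^{-3/2}$.

## 2 Preliminaries

We write $\to$ for strong and $\rightharpoonup$ for weak convergence, and $P_D$ for the projection onto a nonempty closed convex set $D$. We shall use the standard inequality

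$$\|x-P_Dx^0\|^2\le\|x-x^0\|^2-\|P_Dx^0-x^0\|^2\qquad\forall x\in D.\tag{2.1}$$

**Assumption I :** The bifunction $f$ satisfies:

- (A1) $f(x,x)=0$, and $f(x,y)\ge0$ implies $f(y,x)\le0$;
- (A2) $f(x,\cdot)$ is convex for each $x\in C$;
- (A3) $f(x^k,y^k)\to f(x,y)$ whenever $x^k\to x$ and $y^k\rightharpoonup y$ in $C$.

Condition (A3) is weaker than the joint weak continuity assumed in [5, 6].

**Assumption II :** The bifunction $G=g+h$ satisfies, for all $x,y,z\in Q$:

- (B1) $G(x,x)=0$ and $G(x,y)+G(y,x)\le0$;
- (B2) $\limsup_{t\downarrow0}G(tz+(1-t)x,y)\le G(x,y)$;
- (B3) $G(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 2.1** ([21, Lemma 2.12]). *Let Assumption II hold and let $\alpha>0$. For each $u\in\mathcal H_2$ there is exactly one $J_\alpha u\in Q$ with*

$$G(J_\alpha u,y)+\alpha^{-1}\langle y-J_\alpha u,J_\alpha u-u\rangle\ge0\qquad\forall y\in Q.$$

*The mapping $J_\alpha$ is firmly nonexpansive, and $\operatorname{Fix}J_\alpha=\mathrm{GEP}(Q,g,h)$.*

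**Remark 2.2.** Assumption II follows from the hypotheses of [6] when $h$ is monotone. Monotonicity of $h$ is not listed there, but Lemma 2.1, on which [6] relies, fails without it. For example, $Q=\mathbb R$, $g=0$ and $h(x,y)=-2x(y-x)$ give $J_1=-I$.

The step size in [6, Theorem 3.2] also needs a further restriction. On $\mathbb R$, the data $A=S_1=I$, $f=g=h=0$, $T_1=-9I$ and $\mu=1/2$ give $x^{k+1}=-4x^k$. We use no result of [6].

Let $L<1$ be a known common constant for all $S_i$ and $T_j$. Put $n=p+p'+1\ge3$ and $a=\max\{1,\|A\|\}$, and define

$$(A_i,U_i)=\begin{cases}(I,\ LI+(1-L)S_i),&1\le i\le p,\\ (A,\ (LI+(1-L)T_{i-p})P_Q),&p<i<n,\\ (A,\ J_\alpha),&i=n.\end{cases}$$

For $x\in C$, the residuals are

$$r_i(x)=\|A_ix-U_iA_ix\|,\qquad r(x)=\max_{1\le i\le n}r_i(x).$$

One *evaluation* is the computation of one vector $U_iA_ix$. It calls one of $S_i$, $T_j$, $J_\alpha$ once.

**Lemma 2.3.** *Let Assumption II hold.*

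(a) *Each $U_i$ is nonexpansive, and each $r_i$ is $2a$-Lipschitz.*

(b) *For $x\in C$ we have $\operatorname{dist}(Ax,Q)\le r(x)$. The numbers $\|x-S_ix\|$ and $\|P_QAx-T_jP_QAx\|$ are at most $r(x)/(1-L)$. Moreover, $\Omega=\{x\in\mathrm{EP}(C,f):r(x)=0\}$.*

(c) *For $z\in C$ and $v=A_iz-U_iA_iz$, the set*

$$H_i(z)=\{x\in\mathcal H_1:2\langle A_i^*v,z-x\rangle\ge\|v\|^2\}$$

*contains $\Omega$. Every $x\in H_i(z)$ satisfies $\|x-z\|\ge r_i(z)/(2a)$.*

*Proof.* For an $L$-strict pseudo-contraction $S$,

$$\begin{aligned}\|L(x-y)+(1-L)(Sx-Sy)\|^2&=L\|x-y\|^2+(1-L)\|Sx-Sy\|^2\\&\quad-L(1-L)\|(I-S)x-(I-S)y\|^2\\&\le\|x-y\|^2.\end{aligned}$$

Together with Lemma 2.1, this gives (a).

For $i>p$ we have $U_iAx\in Q$, so $\operatorname{dist}(Ax,Q)\le r_i(x)$ and $\|P_QAx-U_iAx\|\le r_i(x)$. Part (b) now follows from the definitions.

If $x\in\Omega$, then $\|A_iz-v-A_ix\|\le\|A_iz-A_ix\|$. Squaring shows that $x\in H_i(z)$. The last claim follows from the Cauchy–Schwarz inequality. ∎

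The next lemma is a Hilbert space form of the approximate convexity of approximate fixed point sets; compare [22].

**Lemma 2.4.** *Let $U$ be nonexpansive on a convex set containing $y_1,\dots,y_k$, and let $\bar y$ be the mean of these points. If $\|y_t-y_{t'}\|\le\Delta$ for all $t,t'$, and $\eta_t=\|y_t-Uy_t\|$, then*

$$\|\bar y-U\bar y\|^2\le\frac1k\sum_{t=1}^k\eta_t(2\Delta+\eta_t).$$

*Proof.* We have

$$\frac1k\sum_t\|U\bar y-y_t\|^2=\|U\bar y-\bar y\|^2+\frac1k\sum_t\|\bar y-y_t\|^2.$$

Insert $\|U\bar y-y_t\|\le\|\bar y-y_t\|+\eta_t$, and use $\|\bar y-y_t\|\le\Delta$. ∎

We now describe the linesearch. Fix $\rho>0$ and $\beta,\theta\in(0,1)$. By (A2) and (A3), $f(z,\cdot)$ is convex and continuous on $C$, so

$$y(z)=\operatorname{argmin}\Big\{f(z,y)+\frac1{2\rho}\|y-z\|^2:y\in C\Big\}$$

is well defined. With $y=y(z)$, the optimality condition and its special case $x=z$ read

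$$f(z,x)-f(z,y)\ge\rho^{-1}\langle z-y,x-y\rangle\quad\forall x\in C,\qquad f(z,y)\le-\rho^{-1}\|z-y\|^2.\tag{2.2}$$

Suppose $f(z,y)<0$. Let $j$ be the least positive integer such that

$$f(v,y)\le\theta f(z,y),\qquad\text{where } v=z+\beta^j(y-z).\tag{2.3}$$

Such a $j$ exists by (A3). The set $\{x\in C:f(v,x)\le0\}$ is closed and convex, and it contains $v$. Let $\hat z$ be the projection of $z$ onto it, and put

$$H_0(z)=\{x\in\mathcal H_1:\langle z-\hat z,x-\hat z\rangle\le0\}.$$

**Lemma 2.5.** *Let Assumption I hold and let $\xi>0$.*

(a) *If $f(z,y(z))\ge-\rho\xi^2$, then $f(z,x)\ge-\rho\xi^2-\xi\|x-z\|$ for all $x\in C$.*

(b) *If $f(z,y(z))<0$, then $\mathrm{EP}(C,f)\subset H_0(z)$.*

(c) *No strongly convergent sequence $\{z^k\}\subset C$ satisfies $f(z^k,y(z^k))<-\rho\xi^2$ and $z^{k+1}\in H_0(z^k)$ for all $k$.*

*Proof.* (a) By (2.2), $\|z-y\|\le\rho\xi$. Hence

$$\langle z-y,x-y\rangle\ge\langle z-y,x-z\rangle\ge-\rho\xi\|x-z\|,$$

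and the first inequality in (2.2) gives the claim.

(b) If $x\in\mathrm{EP}(C,f)$, then $f(v,x)\le0$ by (A1). The characterization of the projection $\hat z$ gives $x\in H_0(z)$.

(c) Suppose such a sequence converges to $z$, and write $y^k=y(z^k)$. Since $\|z^k-\hat z^k\|\le\|z^k-z^{k+1}\|$, we also have $\hat z^k\to z$.

First, $\{y^k\}$ is bounded. Otherwise $\delta_k=\|y^k-z^k\|\to\infty$ along a subsequence. For large $k$ in this subsequence, the bounded points $w^k=z^k+(y^k-z^k)/\delta_k$ lie in $C$. By (A2) and (2.2) they satisfy $f(z^k,w^k)\le-\delta_k/\rho$. This contradicts (A3) along a weakly convergent subsequence.

Pass to a subsequence with $y^k\rightharpoonup y$. By (2.2) and (A3),

$$\|y-y^k\|^2\le\rho\big(f(z^k,y)-f(z^k,y^k)\big)-\langle z^k-y,y-y^k\rangle\to0.$$

Thus $y^k\to y$ and $f(z,y)\le-\rho\xi^2$. Choose $j$ with $f(z+\beta^j(y-z),y)<\theta f(z,y)$. By continuity, the linesearch index at $z^k$ is at most $j$ for large $k$.

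Along a further subsequence, that index equals a constant $j'$, and the points $v^k$ in (2.3) converge to some $v$. Put $t=\beta^{j'}$. From

$$0=f(v^k,v^k)\le(1-t)f(v^k,z^k)+tf(v^k,y^k)$$

and (2.3), we obtain $f(v^k,z^k)\ge t\theta\rho\xi^2$. Hence $f(v,z)>0$. But $f(v^k,\hat z^k)\le0$ gives $f(v,z)\le0$, a contradiction. ∎

## 3 Main Results

### 3.1 A Strong Convergence Algorithm

**Algorithm I : Initialization.**

- Choose $x^0\in C$, numbers $\alpha,\rho,\sigma>0$, $\beta,\theta\in(0,1)$, $\gamma\in(3/5,1)$, and positive numbers $\xi_s\to0$.
- Let $\kappa$ be the least positive integer with $2/(\kappa+1)<\gamma-3/5$, and put $\lambda=(3n)^{1/(\kappa+1)}$.
- Set $D=C$ and $z=x^0$. To *cut with* $H$ means to replace $D$ by $D\cap H$ and then $z$ by $P_Dx^0$. Neither $D$ nor $z$ is ever reset.
- Write $e(x)=\|x-x^0\|^2$.

**Iteration $s$** ($s=1,2,\dots$). Put

$$N=\min\{2^s,\lfloor n^{1/5}\rfloor\},\qquad M=\kappa(2N+1),\qquad W=\lceil 8^s/N^3\rceil,$$

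$$m=\lceil\lambda M\ln n\rceil,\qquad \eta=\frac{\sigma}{5\kappa m\sqrt{8^sN}}.$$

Perform $W$ *rounds*, and then Step IV. A round starts with weights $\omega_1=\dots=\omega_n=1$. It repeats *trials*, each consisting of Steps I–III, until $M$ points $z_1,\dots,z_M$ have been recorded.

**Step I :** (Linesearch) While $f(z,y(z))<-\rho\xi_s^2$, apply (2.3) and cut with $H_0(z)$.

**Step II :** (Sampling) For $l=1,\dots,m$, draw an index $i$ independently with probability $\omega_i/\sum_j\omega_j$. If $r_i(z)>l\eta$, cut with $H_i(z)$ and end the trial.

**Step III :** (Full pass) For every $i$, compute the score

$$b_i(z)=\#\{l\in\{1,\dots,m\}:r_i(z)>l\eta\}.$$

- If $\sum_i\omega_ib_i(z)>(\ln n)\sum_i\omega_i$, *reject* the pass: cut with $H_i(z)$ for the first $i$ with $b_i(z)\ge1$.
- Otherwise *accept* it: record $z$, and multiply each $\omega_i$ by $\lambda^{b_i(z)/m}$.

**Step IV :** (Averaging) Select a round for which $e(z_M)-e(z_1)$ is smallest. In that round, let $E\subset\{1,\dots,2\kappa N\}$ consist of $\kappa N$ indices with the smallest values of $e(z_{t+\kappa})-e(z_t)$. Set

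$$x^s=\frac1{\kappa N}\sum_{t\in E}z_t.$$

The set $D$ is always the intersection of $C$ with finitely many half-spaces, as in Algorithm II of [6]. The norm of $A$ is not used.

In the next two lemmas, Assumptions I and II hold, $\Omega\neq\emptyset$, and $R=\operatorname{dist}(x^0,\Omega)$.

**Lemma 3.1.** *The following statements hold for every outcome of the draws.*

(a) *At all times, $\Omega\subset D$ and $e(z)\le R^2$. If $z'$ is a later value of the current point than $z$, then*

$$\|z'-z\|^2\le e(z')-e(z).\tag{3.1}$$

*In particular, the successive values of $z$ form a finite or strongly convergent sequence.*

(b) *In iteration $s$, label a cut made at the $l$-th draw of Step II by $l$, and a cut made in Step III by $1$. The sum of the squares of the labels is at most $d:=4a^2R^2/\eta^2$.*

(c) *Each execution of Step I is finite, and iteration $s$ contains at most $d+WM$ trials.*

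*Proof.* Lemmas 2.3(c) and 2.5(b) give $\Omega\subset D$, and hence $e(z)\le R^2$. The sets $D$ decrease, so (2.1) gives (3.1). Thus $e(z)$ is nondecreasing and bounded, and (3.1) yields the Cauchy property.

By Lemma 2.3(c), a cut with label $l$ moves $z$ by at least $l\eta/(2a)$. By (3.1), it increases $e(z)$ by at least $l^2\eta^2/(4a^2)$. This proves (b).

Step I is finite by (a) and Lemma 2.5(c). Every trial ends with a labelled cut or a recorded point, which proves (c). ∎

**Lemma 3.2.** *Let $z_1,\dots,z_M$ be the points of the round selected in iteration $s$. Put $\delta^2=e(z_M)-e(z_1)$ and $\tau=m\eta$. Then*

$$r(x^s)\le\frac{2a\delta}{N^{3/2}}+\Big(\frac{5\kappa\tau}{N}(2a\delta+\tau)\Big)^{1/2}.$$

*Proof.* By convexity, $\lambda^{b/m}\le1+(\lambda-1)b/m$ for $0\le b\le m$. An accepted pass therefore multiplies the total weight by at most

$$1+\frac{\lambda\ln n}{m}\le1+\frac1M.$$

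At the end of the round, the total weight is less than $3n=\lambda^{\kappa+1}$. Fix $i$. Its final weight is $\lambda^{\sum_tb_i(z_t)/m}$, so

$$\sum_{t=1}^Mb_i(z_t)<(\kappa+1)m.\tag{3.2}$$

Call $t$ *bad* if $b_i(z_t)=m$. By (3.2), at most $\kappa$ indices are bad. If $t$ is not bad, then

$$r_i(z_t)\le(b_i(z_t)+1)\eta\le\tau.\tag{3.3}$$

Next, telescoping gives

$$\sum_{t=1}^{2\kappa N}\big(e(z_{t+\kappa})-e(z_t)\big)\le\kappa\delta^2.$$

Each term indexed by $E$ is no larger than any of the $\kappa N$ remaining terms. Hence

$$e(z_{t+\kappa})-e(z_t)\le\delta^2/N\qquad\forall t\in E.\tag{3.4}$$

For $t\in E$, let $t'$ be the first index $\ge t$ that is not bad. Then $t'\le t+\kappa\le M$, and $t'\ne t$ for at most $\kappa$ values of $t$. Put

$$w=\frac1{\kappa N}\sum_{t\in E}z_{t'}.$$

By (3.1) and (3.4),

$$\|x^s-w\|\le\frac{\kappa}{\kappa N}\cdot\frac{\delta}{\sqrt N}=\frac{\delta}{N^{3/2}}.\tag{3.5}$$

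Each index occurs as $t'$ for at most $\kappa+1$ values of $t$. Using (3.2), (3.3) and $m\ge N$, we get

$$\frac1{\kappa N}\sum_{t\in E}r_i(z_{t'})\le\eta\Big(1+\frac{(\kappa+1)^2m}{\kappa N}\Big)\le\frac{5\kappa\tau}{N}.$$

By (3.1), the points $A_iz_{t'}$ are within $a\delta$ of one another. Lemma 2.4 and (3.3) now give

$$r_i(w)^2\le\frac{5\kappa\tau}{N}(2a\delta+\tau).$$

Combine this with (3.5) and the $2a$-Lipschitz continuity of $r_i$. The resulting bound holds for every $i$. ∎

We can now prove the main theorem.

**Theorem 3.3.** *Let $S_1,\dots,S_p:C\to C$ and $T_1,\dots,T_{p'}:Q\to Q$ be $L$-strict pseudo-contractions, and let $A:\mathcal H_1\to\mathcal H_2$ be bounded and linear. Suppose that Assumptions I and II hold and that $\Omega\ne\emptyset$. Put $R=\operatorname{dist}(x^0,\Omega)$. Then Algorithm I has the following properties.*

(a) *For every outcome of the draws and every $s\ge1$,*

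$$r(x^s)\le(3aR+\sigma)\,8^{-s/2}.$$

(b) *For every outcome, $\{x^s\}$ converges strongly to the unique point of $\Omega$ nearest to $x^0$.*

(c) *The expected number of evaluations in iterations $1,\dots,s$ is at most*

$$c\Big(n\,2^s+\Big(1+\frac{a^2R^2}{\sigma^2}\Big)n^\gamma\,8^s\Big),$$

*where $c$ depends only on $\gamma$. In particular, this bound does not depend on $\{\xi_s\}$.*

(d) *If $f$ is monotone, then*

$$f(u,x^s)\le\rho\xi_s^2+\xi_s(R+\|u-x^0\|)\qquad\forall u\in C.$$

*If instead $f$ is jointly weakly continuous, as in [6], let $\varepsilon>0$ and let $B\subset C$ be bounded. There is $\bar\xi>0$, depending only on $f,\rho,x^0,R,B,\varepsilon$, such that $\sup_{u\in B}f(u,x^s)\le\varepsilon$ whenever $\xi_s\le\bar\xi$.*

*Proof.* (a) The values $e(z_M)-e(z_1)$ of the $W$ rounds sum to at most $R^2$. For the selected round, therefore,

$$\delta\le R/\sqrt W\le RN^{3/2}8^{-s/2}.$$

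The definition of $\eta$ gives

$$5\kappa\tau/N=\sigma8^{-s/2}N^{-3/2},\qquad\tau\le\sigma8^{-s/2}.$$

By Lemma 3.2,

$$r(x^s)\le\Big(2aR+\sqrt{2aR\sigma+\sigma^2}\Big)8^{-s/2}\le(3aR+\sigma)8^{-s/2}.$$

(b) By Lemma 3.1, the current point converges to some $\bar x\in C$ with $\|\bar x-x^0\|\le R$. The point $x^s$ is an average of values taken by the current point during iteration $s$, so $x^s\to\bar x$. Part (a) gives $r(\bar x)=0$.

The current point does not change between the end of Step I and its recording. By Lemma 2.5(a), every point $z_t$ recorded in iteration $s$ satisfies

$$f(z_t,x)\ge-\rho\xi_s^2-\xi_s\|x-z_t\|\qquad\forall x\in C.\tag{3.6}$$

Letting $s\to\infty$ and using (A3), we obtain $\bar x\in\mathrm{EP}(C,f)$. Thus $\bar x\in\Omega$ and $\|\bar x-x^0\|=R$. Passing to the limit in (2.1) gives

$$\|x-\bar x\|^2\le\|x-x^0\|^2-R^2\qquad\forall x\in\Omega,$$

which proves uniqueness.

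(c) Consider iteration $s$. A trial that ends at the $l$-th draw uses $l\le l^2$ evaluations. By Lemma 3.1(b), all such trials together use at most $d$. Every other trial uses at most $m+n$ evaluations, and exactly $WM$ of these trials end in acceptance.

To count rejections, condition on the history up to the start of Step II in some trial. Let $q_l$ be the probability that a draw $i$ satisfies $r_i(z)>l\eta$. Then

$$\sum_{l=1}^m q_l=\frac{\sum_i\omega_ib_i(z)}{\sum_i\omega_i}.$$

A rejection is possible only if this number exceeds $\ln n$. In that case, Step III is reached with probability

$$\prod_{l=1}^m(1-q_l)\le\exp\Big(-\sum_lq_l\Big)<\frac1n.$$

By Lemma 3.1(c), the expected number of rejections is at most $(d+WM)/n$. The expected number of evaluations in iteration $s$ is therefore at most

$$d+(m+n)\Big(WM+\frac{d+WM}{n}\Big).\tag{3.7}$$

Below, $c$ denotes constants depending only on $\gamma$. We have $M\le3\kappa N$ and $m\le4\kappa\lambda N\ln n$. Since $\lambda\le\sqrt{3n}$ and $N\le n^{1/5}$, it follows that $m\le cn$. Thus (3.7) is at most $c(d+nWM)$.

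By the choice of $\kappa$,

$$d=100\kappa^2\frac{a^2R^2}{\sigma^2}m^2N8^s\le1600\kappa^4\frac{a^2R^2}{\sigma^2}\lambda^2(\ln n)^2n^{3/5}8^s\le c\,\frac{a^2R^2}{\sigma^2}n^\gamma8^s.$$

Also, $W\le2\cdot8^s/N^3$ and $N^{-2}\le4^{-s}+4n^{-2/5}$, so

$$nWM\le6\kappa n8^s/N^2\le6\kappa n2^s+24\kappa n^{3/5}8^s.$$

Summing these geometric bounds over the iterations proves (c).

(d) Since $f(u,\cdot)$ is convex, it suffices to bound $f(u,z_t)$ at the recorded points. If $f$ is monotone, then $f(u,z_t)\le-f(z_t,u)$, and (3.6) gives the first assertion.

Now let $f$ be jointly weakly continuous. We claim that, for all sufficiently small tolerances, every $z\in C$ with $\|z-x^0\|\le R$ that satisfies (3.6) also satisfies $\sup_{u\in B}f(u,z)\le\varepsilon$. Otherwise there are such points $z^k$, with tolerances tending to $0$, and points $u^k\in B$ with $f(u^k,z^k)>\varepsilon$. Along a subsequence, $z^k\rightharpoonup z$ and $u^k\rightharpoonup u$ in $C$. Then $f(z,u)\ge0$ and $f(u,z)\ge\varepsilon$, contradicting (A1). ∎

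**Corollary 3.4.** *In the setting of Theorem 3.3, suppose that $aR\le\sigma$. Let $0<\varepsilon\le\sigma$ and $\Theta=\sigma/\varepsilon$. Then Algorithm I returns a point with $r(x)\le\varepsilon$ after an expected*

$$O\big(n\Theta^{2/3}+n^\gamma\Theta^2\big)$$

*evaluations. The implied constant depends only on $\gamma$.*

*Proof.* Take the least $s$ with $8^s\ge16\Theta^2$. Then $r(x^s)\le4\sigma8^{-s/2}\le\varepsilon$ and $8^s\le128\Theta^2$. Apply Theorem 3.3(c). ∎

### 3.2 Lower Bounds

A *method* may evaluate the mappings at adaptively chosen points of their domains and perform arbitrary other computations. It then returns a point of $C$. A randomized method is a deterministic one that also depends, measurably, on a random seed.

In the examples below,

$$\mathcal H_1=\mathcal H_2=\ell^2,\qquad C=Q,\qquad A=I,\qquad f=g=h=0,\qquad x^0=0,\qquad L=0.$$

The two families are then interchangeable, so we assume $p\ge p'$ and take $T_j=I$. Each $S_i$ is the projection onto a closed convex set $Z_i\subset C$. Hence $r(x)=\max_i\operatorname{dist}(x,Z_i)$.

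**Theorem 3.5.** *Let $\sigma,\varepsilon>0$ and $\Theta=\sigma/\varepsilon\ge6$.*

(a) *Let $k=\lfloor(\Theta/4)^{2/3}\rfloor$ and $p\ge2k$. For every randomized method using at most $kp/32$ evaluations, there is an example with $\operatorname{dist}(x^0,\Omega)\le\sigma$ on which its output satisfies $r(x)>\varepsilon$ with probability at least $2/3$.*

(b) *Let $p\ge2$. For every deterministic method using at most $\lfloor p/2\rfloor\lfloor\Theta/6\rfloor$ evaluations, there is an example with $\operatorname{dist}(x^0,\Omega)\le\sigma$ on which its output satisfies $r(x)>\varepsilon$.*

*Proof.* (a) Let $C$ be the closed ball of radius $\sigma$ about $0$, and let $K=\lfloor kp/32\rfloor$. Take $k$ disjoint sets of coordinates, each of cardinality $\mu\ge12k(K+1)\Theta^2$. Choose $j_t$ uniformly from the $t$-th set, and choose a uniformly random injection $\pi:\{1,\dots,k\}\to\{1,\dots,p\}$. All these choices are independent. Put

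$$Z_{\pi(1)}=\{x\in C:x_{j_1}\ge4k\varepsilon\},$$

$$Z_{\pi(t)}=\{x\in C:x_{j_t}\ge x_{j_{t-1}}-2\varepsilon\}\qquad(2\le t\le k),$$

and let $Z_i=C$ for the other indices.

The vector equal to $4k\varepsilon$ at $j_1,\dots,j_k$ and to $0$ elsewhere has norm $4k^{3/2}\varepsilon\le\sigma$, and it belongs to $\Omega$. If $r(x)\le\varepsilon$, then $x_{j_1}\ge(4k-1)\varepsilon$ and $x_{j_t}\ge x_{j_{t-1}}-4\varepsilon$. Consequently,

$$r(x)\le\varepsilon\ \Longrightarrow\ x_{j_k}\ge3\varepsilon.\tag{3.8}$$

Fix the seed, and consider a modified run with a counter $u$, initially $0$. When the method submits $(i,x)$ with $u<k$ and $i=\pi(u+1)$, increase $u$ by one. The reply is then $S_ix$ if $i\in\{\pi(1),\dots,\pi(u)\}$, and $x$ otherwise.

The points submitted or returned while $u<t$ do not depend on $j_t$. There are at most $K+1$ of them, and each has at most $\Theta^2$ coordinates of modulus greater than $\varepsilon$. Let $\mathcal E$ be the event that, for some $t$, one of these points satisfies $|x_{j_t}|>\varepsilon$. Then

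$$\mathbb P(\mathcal E)\le k(K+1)\Theta^2/\mu\le1/12.$$

Outside $\mathcal E$, the modified run is the true run. Indeed, a reply could differ only if $i=\pi(t)$ with $t\ge u+2$, where $u$ is the counter before the query. In that case $|x_{j_{t-1}}|\le\varepsilon$ and $|x_{j_t}|\le\varepsilon$, so $x\in Z_i$ and $S_ix=x$.

In the modified run, let $\tau_t$ be the number of queries needed to raise the counter from $t-1$ to $t$. Put $\tau_t=\infty$ if the counter never reaches $t$. Condition on $j_1,\dots,j_k$ and on $\pi(1),\dots,\pi(t-1)$. The indices queried while $u=t-1$ then follow a fixed list until $\pi(t)$ is hit, and $\pi(t)$ is uniform on more than $p/2$ values. Thus

$$\mathbb P(\tau_t\le p/16)\le1/8.$$

If the counter reaches $k$, then $\sum_t\tau_t\le kp/32$, so at least $k/2$ of the $\tau_t$ are at most $p/16$. By Markov's inequality, this has probability at most $1/4$.

With probability at least $1-1/4-1/12=2/3$, the true output therefore satisfies $|x_{j_k}|\le\varepsilon$. By (3.8), it then has $r(x)>\varepsilon$. Average over the seed. Since there are finitely many examples, one of them has failure probability at least $2/3$.

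(b) Let $C=\ell^2$, $k=\lfloor\Theta/6\rfloor$ and $b=\sigma/\sqrt{k+1}$. After adding dummy queries, divide the run into $k$ blocks of $\lfloor p/2\rfloor$ queries. Let $I_t$ be the set of indices queried in block $t$.

Fix a unit vector $v_0$. At the end of block $t$, choose a unit vector $v_t$ orthogonal to $v_0,\dots,v_{t-1}$ and to all points queried so far. Choose $v_k$ orthogonal to the output as well. Define

$$Z_i=\{x:\langle x,v_0\rangle=b,\ \ \langle x,v_t-v_{t-1}\rangle=0\text{ for all }t\in\{1,\dots,k\}\text{ with }i\notin I_t\}.$$

The point $b\sum_{t=0}^kv_t$ belongs to $\Omega$ and has norm $\sigma$.

During block $t$, answer a query $(i,x)$ by projecting $x$ onto the set defined by those equations of $Z_i$ that involve only $v_0,\dots,v_{t-1}$. These equations are already known. The answer lies in $x+\operatorname{span}\{v_0,\dots,v_{t-1}\}$, so it is orthogonal to $v_t,\dots,v_k$. Since $i\in I_t$, the $t$-th equation is absent from $Z_i$, and the later equations hold trivially. The answer thus lies in $Z_i$ and equals $P_{Z_i}x$. Hence the constructed run is the true run on this example.

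Let $x$ be the output and put $c_t=\langle x,v_t\rangle$, so that $c_k=0$. Suppose that $r(x)\le\varepsilon$. Then $|c_0-b|\le\varepsilon$. Bessel's inequality, applied to $x-P_{Z_i}x$, gives

$$\sum_{t:\,i\notin I_t}(c_t-c_{t-1})^2\le4\varepsilon^2\qquad\text{for each }i.$$

Sum over $i$ and use $|I_t|\le p/2$. This yields $\sum_t(c_t-c_{t-1})^2\le8\varepsilon^2$, and so $|c_0|\le\sqrt{8k}\,\varepsilon$. Therefore

$$\sigma\le\sqrt{k+1}\,(1+\sqrt{8k})\,\varepsilon\le(4+\sqrt2)k\varepsilon<\sigma,$$

a contradiction. ∎

**Corollary 3.6.** *Fix $\nu>10/3$, and suppose that $\Theta=\sigma/\varepsilon\ge6$ and $n\ge\Theta^\nu$. Consider the problems of Theorem 3.3 with $aR\le\sigma$, and the methods that always return a point with $r(x)\le\varepsilon$. The least possible worst-case expected number of evaluations is of exact order $n\Theta^{2/3}$, with constants depending only on $\nu$. Algorithm I attains this order with $\gamma=1-4/(3\nu)$. Every deterministic method needs at least a constant multiple of $n\Theta$ evaluations in the worst case.*

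*Proof.* The stated $\gamma$ lies in $(3/5,1)$ and satisfies $n^{1-\gamma}\ge\Theta^{4/3}$. Hence $n^\gamma\Theta^2\le n\Theta^{2/3}$, and Corollary 3.4 gives the upper bound.

For the lower bounds, we may assume $p\ge p'$. Then $p\ge n/3\ge2k$, with $k$ as in Theorem 3.5(a). Truncate a method that is always correct after $\lfloor kp/32\rfloor$ evaluations. By Theorem 3.5(a), on some example the original method exceeds this number with probability at least $2/3$. Its expected count is then at least $kp/48$, which has order $n\Theta^{2/3}$. The deterministic statement follows from Theorem 3.5(b). ∎
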